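# Exact Gaps between Risk-Receptive and Robust Multistage Stochastic Integer Programs, and Minimax Interdiction with Corrupted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far apart the optimal values of distributionally risk-receptive (DRR), risk-neutral, and distributionally robust (DRO) multistage stochastic integer programs can be. We consider nonnegative stage costs that are concave in log-concave random data, as in multistage maximum flow interdiction with uniform or truncated normal capacities. For divergence-based ambiguity sets and every horizon $T$, the worst-case ratio of these values is an iterate of an explicit scalar map. When the ambiguity set allows a fraction $\alpha$ of the distribution to be discarded, the worst ratio of the risk-neutral value to the DRR value is exactly $(1-\alpha)/(1-\alpha+\alpha\ln\alpha)$ for all $T\ge2$. The corresponding ratio for DRO grows linearly in $T$, although it is exponential without log-concavity. We then consider a network user who inflates a random fraction $\alpha$ of the interdictor's data. A DRR policy with a rescaled cost-to-go function is optimal up to the same constant, for every horizon and network, and no decision rule has a better guarantee. Without rescaling, the DRR policy has a horizon-independent guarantee if and only if $\alpha<\alpha^*\approx0.4246$. If a small fraction $\eta$ of the data is corrupted arbitrarily, the best possible ratio is $1+\Theta(\eta T+\eta\ln(1/\eta))$.

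## 1 Introduction

A decision-maker who knows a distribution only up to an ambiguity set can plan against its worst member or its best member. Kang and Bansal [10] develop both attitudes for multistage stochastic integer programs (MSIPs). They call the resulting models DRO-MSIPs and DRR-MSIPs, give finitely convergent algorithms, and apply them to a multistage maximum flow interdiction problem (MS-MFIP). They also report that a risk-receptive interdictor resists a network user who plants records of failed interdictions in the data. That experiment has two stages and comes without a guarantee.

There is reason to doubt that the effect survives more stages. The best or worst distribution is selected afresh at every stage and state, so likelihood ratios multiply along a scenario path. An optimist can therefore keep postponing a costly action, expecting a cheap opportunity that rarely comes. This leads to our question: *how fast do optimism and pessimism accumulate over the stages, and does optimism still protect against corrupted data over a long horizon?*

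For arbitrary distributions the accumulation is exponential or worse (Remark 1). MS-MFIP has additional structure, however. A maximum flow is concave in the arc capacities, and the capacity distributions of the multistage instances in [10] are log-concave. We show that these two properties reduce the question, without loss, to a calculation with one exponential random variable.

*Notation.* Throughout, $\xi$ is an exponential random variable with mean one. We write $Z\preceq Z'$ if $\Pr(Z>v)\le\Pr(Z'>v)$ for all $v$, and $q_Z(u)=\inf\{v:\Pr(Z\le v)\ge u\}$.

### 1.1 Problem Formulation: DRR-MSIP and DRO-MSIP

At stage $t=1,\dots,T$, the decision-maker observes $\omega_t$, chooses a state $x_t\in X_t(x_{t-1})\subseteq\{0,1\}^d$, and pays $\psi_t(x_{t-1},x_t,\omega_t)$. Local variables have been optimized out of $\psi_t$. The state $x_0$ and the first-stage data $\omega_1$ are known. For $t\ge2$, the vector $\omega_t$ has reference distribution $\bar P_t$.

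Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous, finite near $1$, and zero at $1$. Let $\epsilon>0$. The ambiguity set consists of the distributions whose likelihood ratio $L$ with respect to the reference distribution is *feasible*, meaning that $L\ge0$, $\mathbb EL=1$, and $\mathbb E\phi(L)\le\epsilon$. For $Z\ge0$, define
$$\mathbb E^-[Z]=\inf_{L\text{ feasible}}\mathbb E[LZ],\qquad \mathbb E^+[Z]=\sup_{L\text{ feasible}}\mathbb E[LZ].$$
By Jensen's inequality, $L$ may be replaced by $\mathbb E[L\mid Z]$. Hence both functionals depend only on the distribution of $Z$ and are monotone with respect to $\preceq$.

For $\rho\in\{\mathbb E^-,\mathbb E,\mathbb E^+\}$, let $\mathcal Q^\rho_{T+1}=0$ and
$$\mathcal Q^\rho_t(x)=\rho\Big[\min_{a\in X_t(x)}\big\{\psi_t(x,a,\omega_t)+\mathcal Q^\rho_{t+1}(a)\big\}\Big],\qquad V^\rho=\mathcal Q_1^\rho(x_0).\tag{1}$$
The three choices give the DRR, risk-neutral, and DRO values $V^{RR}\le V\le V^{RA}$.

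A central example is the *trimming set* of level $\alpha\in(0,1)$, defined by $L\le1/(1-\alpha)$. For this set,
$$\mathbb E^-_\alpha[Z]=\frac1{1-\alpha}\int_0^{1-\alpha}q_Z(u)\,du,\qquad \mathbb E^+_\alpha[Z]=\frac1{1-\alpha}\int_\alpha^1q_Z(u)\,du,$$
so the DRO model minimizes nested conditional value-at-risk (CVaR). We put
$$\kappa(\alpha)=\mathbb E^-_\alpha[\xi]=1-\frac{\alpha\ln(1/\alpha)}{1-\alpha}.$$
This function decreases strictly from $1$ to $0$.

### 1.2 Contributions and Organization of this Paper

Sect. 2 reviews related work. The remaining sections contain the following results.

- *Exact worst-case ratios.* In Sect. 3, we express the largest possible ratio between any two of $V^{RR}$, $V$, and $V^{RA}$ through a scalar recursion. MS-MFIP on parallel arcs, with one removal per stage, is extremal among all MSIPs in our class.
- *Dependence on the horizon.* In Sect. 4, we show that optimism with the trimming set does not accumulate at all and that nested CVaR accumulates linearly. We characterize the divergences with bounded ratios and find the growth rates for the standard ones.
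- *Corrupted data.* In Sect. 5, we give a DRR policy that is exactly minimax optimal against inflated data. We also determine the order of the minimax ratio under arbitrary corruption, treat finite samples, and locate the breakdown point of the ordinary DRR policy.

Sect. 6 concludes. Appendix A describes the extremal networks, and Appendix B contains all proofs. We work under three assumptions.

**Assumption 1.** The vectors $\omega_2,\dots,\omega_T$ are independent. The sets $X_t(x)$ are nonempty and deterministic.

**Assumption 2.** Each $\bar P_t$ is supported on a closed convex set $\Omega_t$ and is log-concave. That is, $\bar P_t(C)\ge\bar P_t(A)^\theta\bar P_t(B)^{1-\theta}$ for $\theta\in(0,1)$ and all Borel sets with $\theta A+(1-\theta)B\subseteq C$.

**Assumption 3.** Each function $\psi_t(x,a,\cdot)$ is finite, nonnegative, continuous, and concave on $\Omega_t$.

Assumption 2 covers distributions with log-concave densities and their affine images [5, 15]. Coordinates may be dependent, and the distributions may vary with $t$. Assumption 3 holds for MSIPs with nonnegative variables and nonnegative random objective coefficients, since a minimum of linear functions is concave. It holds for MS-MFIP by the max-flow min-cut theorem.

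## 2 Literature Review

### 2.1 Optimistic Optimization and Corrupted Data

Optimism as a means of discarding outliers is studied by Jiang and Xie [9], Blanchet et al. [3], and Royset et al. [16]. In particular, the connection between optimistic ambiguity sets and trimmed estimators appears in [9]. Antil et al. [1] combine optimism with CVaR and prove convergence as the corruption vanishes. These results do not address the dependence on the number of stages.

For offline reinforcement learning with horizon $H$, feature dimension $n$, and corruption level $\eta$, Zhang et al. [18] prove an additive lower bound $\Omega(Hn\eta)$. Their upper bound under good coverage is $O(H^3n\eta)$. Their transitions are unknown, so the models are not directly comparable. Guo et al. [7] obtain nearly tight multiplicative guarantees for auctions with corrupted monotone hazard rate distributions. Kehne and Kesselheim [11] show that prophet inequalities are sensitive to distributional errors of order $1/T$, a scale that also appears in Theorem 5(b). We know of no earlier exact minimax ratio for multistage programs with corrupted data.

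### 2.2 Accumulation of Bias over Stages

Iancu et al. [8] study the best multiplicative constants relating nested and static risk measures. Their constants hold for all nonnegative costs on a scenario tree and are NP-hard to compute in general. For unrestricted costs, the constant relating nested CVaR to expectation is exponential in $T$. Theorem 2 reduces it to linear under our assumptions.

The closest work in structure is that of Gravin et al. [6] on agents with random present bias. They prove that a two-state "act now or postpone" graph is extremal, and they separate bounded from exponential losses. Our stopping network has the same shape, and Theorem 6 is a dichotomy of the same kind. Their reduction rests on optimal pricing, whereas ours rests on log-concavity. Livanos and Mehta [12] show that exponential costs are extremal for a minimization prophet inequality within a monotone hazard rate class.

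Lemma 1 combines two classical ideas from reliability theory. One is that a variable with increasing failure rate is a concave function of an exponential variable [2]. The other is the dilation inequality behind the multivariate aging classes of Block and Savits [4] and Savits [17]. Inflating an optimistic cost-to-go estimate is familiar from weighted heuristic search [14].

## 3 Exact Worst-Case Ratios for DRR- and DRO-MSIPs

### 3.1 A one-stage inequality

Let $\omega$ be log-concave on a closed convex set $\Omega$. For $a$ in a finite set, let $g_a:\Omega\to[0,\infty)$ be continuous and concave, and let $u_a\ge0$ be a constant. These represent current and future costs. For $K>0$, put
$$Z_K=\min_a\{g_a(\omega)/K+u_a\},\qquad Z=Z_1.$$

**Lemma 1.** *There are $c\ge0$ and a nonnegative measure $\mu$ on $(0,\infty]$ such that*
$$w(h)=c+\int\min\{h,r\}\,\mu(dr)$$
*is finite and $Z$ has the distribution of $w(\xi)$. Moreover, $Z_K\preceq w(\xi/K)$ for $K\ge1$, and $w(\xi/K)\preceq Z_K$ for $K\le1$.*

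Let $(\rho,\sigma)$ be one of $(\mathbb E,\mathbb E^-)$, $(\mathbb E^+,\mathbb E)$, and $(\mathbb E^+,\mathbb E^-)$. Define $m_\rho(h)=\rho[\min\{\xi,h\}]$, and define $m_\sigma$ likewise. We write $m^\pm$ for $m_{\mathbb E^\pm}$ and note that $m_{\mathbb E}(h)=1-e^{-h}$. Call the pair *nondegenerate* if $m_\rho(\infty)<\infty$ and $m_\sigma(1)>0$. For such a pair, let
$$\Phi(K)=\sup_{h>0}\frac{m_\rho(Kh)}{m_\sigma(h)},\qquad K\ge1.\tag{2}$$

**Lemma 2.** *For a nondegenerate pair and $K\ge1$, we have $K\le\Phi(K)<\infty$ and*
$$\rho\big[\min_a\{g_a(\omega)+Ku_a\}\big]\le\Phi(K)\,\sigma\big[\min_a\{g_a(\omega)+u_a\}\big].$$

Factoring $K$ out of the left-hand side would give the constant $K\Phi(1)$, and hence a bound exponential in $T$. Lemma 2 does better because only the future costs are inflated, and the decision-maker responds by accepting more current cost.

### 3.2 The multistage recursion

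Let $R_T$ be the least constant such that $V^\rho\le R_TV^\sigma$ for all $T$-stage programs satisfying Assumptions 1–3.

**Theorem 1.** *For every nondegenerate pair,*
$$R_1=1,\qquad R_{T+1}=\Phi(R_T).$$
*The constant $R_T$ remains best possible for MS-MFIP with $T+1$ parallel arcs, one removal per stage, and at most one random capacity per stage.*

Thus the dimensions of the state and of the random data play no role in the worst case.

## 4 Dependence on the Horizon

We write $R_T^{RR}$ for the worst case of $V/V^{RR}$ and $R_T^{RA}$ for the worst case of $V^{RA}/V$.

### 4.1 Trimming sets

**Theorem 2.** *For the trimming set of level $\alpha$ and every $T\ge2$,*

*(a)* $R_T^{RR}=1/\kappa(\alpha)$;

*(b)* $1+\tfrac12\lambda(T-1)\le R_T^{RA}\le1+\lambda(T-1)$, *where* $\lambda=\ln\frac1{1-\alpha}$.

By part (a), optimism at every stage distorts the value no more, in the worst case, than optimism at a single stage.

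**Remark 1.** Both upper bounds fail without Assumption 2. A cost equal to $1$ with probability $\alpha$, and to $0$ otherwise, has $V^{RR}=0<V$. For DRO, induction gives $V^{RA}\le(1-\alpha)^{-(T-1)}V$ for all distributions. Equality holds in the stopping network of Appendix A.1 with $s_1=1$ if each random capacity is instead $0$ with probability $\alpha$ and $1$ otherwise.

### 4.2 General divergence balls

Let $\operatorname{dom}\phi=\{z:\phi(z)<\infty\}$. With the convention $0\cdot\infty=0$, define
$$\lambda=\sup\{y\ge0:(1-e^{-y})\phi(0)+e^{-y}\phi(e^y)\le\epsilon\}.\tag{3}$$
This agrees with the value of $\lambda$ in Theorem 2.

**Theorem 3.** *(a) Suppose $m^-(1)>0$. Then $R_T^{RR}$ is bounded in $T$ if and only if $\operatorname{dom}\phi$ is bounded above.*

*(b) Suppose $m^+(\infty)<\infty$. Then $R_T^{RA}$ is bounded in $T$ if and only if $\operatorname{dom}\phi$ is bounded away from zero. In either case, $R_T^{RA}/T\to\lambda/2$.*

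Pessimism therefore accumulates at most linearly whenever its ratio is finite. Optimism depends much more strongly on the ambiguity set.

**Proposition 1.** *As $T\to\infty$ with $\epsilon$ fixed, the ratios behave as follows.*

| Divergence | $\phi(z)$ | $R_T^{RR}$ | $R_T^{RA}$ |
|---|---|---|---|
| $\chi^2$ | $(z-1)^2$ | $\sim\epsilon T/6$ | $\sim\frac T2\ln(1+\epsilon)$ |
| Kullback–Leibler | $z\ln z-z+1$ | $\exp\big((1+o(1))\sqrt{2\epsilon T}\big)$ | $\sim\epsilon T/2$ |
| Total variation, $\epsilon<1$ | $\frac12\lvert z-1\rvert$ | $(1-\epsilon)^{-T+o(T)}$ | $\infty$ |

**Remark 2.** Optimism over Wasserstein balls with continuous support can also accumulate exponentially. Take the stopping network with all $s_t=1$. An $\ell_1$-Wasserstein ball of radius $\epsilon<1$ contains the distribution that resets the random capacity to zero with probability $\epsilon$. Hence $V^{RR}\le(1-\epsilon)^{T-1}$, whereas (6) and (7) below give $V\ge1/T$.

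## 5 DRR-MSIPs with Corrupted Data

### 5.1 A rescaled DRR policy

Now $\bar P_t$ is the true distribution and is unknown. A *record* for stage $t$ is a table of nonnegative costs indexed by the feasible transitions. A genuine record is $\psi_t(\cdot,\cdot,\omega_t)$ with $\omega_t\sim\bar P_t$. For each $t\ge2$, the planner is given the distribution of a record $\tilde\psi_t$ produced from a genuine one in two steps.

1. *Inflation.* On an event of probability at most $\alpha$ that is independent of $\omega_t$, any entries may be raised by any amounts.
2. *Tampering.* On an arbitrary event of probability at most $\eta$, the record may be replaced by any other record.

We call this $(\alpha,\eta)$-*corruption*. The reported records need not satisfy Assumptions 2 and 3. A fake failure of interdiction can only raise the flow, so adding such failures to randomly selected records, in the manner of [10], is inflation. Only the planning data are corrupted: when the policy is executed, it observes the genuine current costs.

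Suppose $0<\alpha+2\eta<1$, and define the trimmed mean
$$\mathbb T[\tilde Z]=\frac1{1-\alpha-2\eta}\int_\eta^{1-\alpha-\eta}q_{\tilde Z}(u)\,du.$$
Let $\tilde{\mathcal Q}_t$ and $\tilde V$ be given by (1) with $\rho=\mathbb T$ and the reported records. For $\eta=0$, this is exactly the DRR-MSIP with the trimming set of level $\alpha$ around the reported distribution. The *rescaled policy* chooses
$$x_t\in\operatorname*{argmin}_{a\in X_t(x_{t-1})}\Big\{\psi_t(x_{t-1},a,\omega_t)+\frac{\tilde{\mathcal Q}_{t+1}(a)}{\kappa(\alpha+2\eta)}\Big\}.\tag{4}$$
We write $J$ for the true expected cost of a policy. As before, $V$ is the least such cost.

**Theorem 4.** *Under $(\alpha,\eta)$-corruption, the rescaled policy satisfies*
$$J\le\frac{\tilde V}{\kappa(\alpha+2\eta)},\qquad \tilde V\le\Big(1+(T-1)\ln\frac{1-\alpha}{1-\alpha-2\eta}\Big)V.\tag{5}$$
*In particular, for $\eta=0$, every $\alpha\in(0,1)$, and every horizon,*
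$$\tilde V\le V\le J\le\tilde V/\kappa(\alpha).$$

Under inflation, the DRR value computed from the corrupted data thus certifies both the true optimum and the cost of the policy. The factor $1/\kappa(\alpha)$ is approximately $1.19$, $1.67$, and $2.57$ for $\alpha=0.05$, $0.2$, and $0.4$.

**Remark 3.** Risk-neutral and DRO planning have no such guarantee, even for $T=2$. Take two parallel arcs with second-stage capacities $1$ and $M$, one of which can be removed in advance. If the smaller capacity is inflated to $2M/\alpha$ with probability $\alpha$, both models remove that arc, and $J/V=M$.

### 5.2 Minimax optimality

A *decision rule* is any map, possibly randomized, from the reported distributions and the known problem data to a policy. Its *ratio* is the supremum of $\mathbb E[J]/V$ over instances and corruptions.

**Theorem 5.** *Fix $T\ge2$ and $\alpha,\eta\in(0,1)$. Already on MS-MFIP instances satisfying Assumptions 1–3, every decision rule has ratio*

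*(a) at least $1/\kappa(\alpha)$ under $(\alpha,0)$-corruption;*

*(b) at least $\max\{1/\kappa(\eta),\,1+\eta(T-1)/4\}$ under $(0,\eta)$-corruption.*

By Theorems 4 and 5, the minimax ratio under inflation is exactly $1/\kappa(\alpha)$, and the rescaled DRR policy attains it. Under tampering with $\eta\le1/4$, the minimax ratio is $1+\Theta(\eta T+\eta\ln(1/\eta))$, with absolute constants. The instance behind the term $\eta T$ uses fabricated records of cheap opportunities to interdict.

### 5.3 Finite supports

Suppose that $N$ independent genuine records are drawn for each stage. A set of at most $\alpha N$ indices, fixed in advance, is inflated. Then any $\eta_0N$ or fewer records are replaced. The changes at stage $t$ may depend on the genuine records of stages $t,\dots,T$, but not on those of earlier stages. The empirical distribution of the resulting records serves as the reported distribution.

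**Corollary 1.** *Let $\delta\in(0,1)$ and*
$$\eta=\eta_0+\sqrt{\frac{\ln(2^{d+2}T/\delta)}{2N}},$$
*and suppose $\alpha+2\eta<1$. Then (5) holds with probability at least $1-\delta$.*

For fixed $\alpha\in(0,1)$, $\eta_0=0$, and $\gamma\in(0,1)$, it follows that $N=O(\gamma^{-2}T^2(d+\ln(T/\delta)))$ records per stage give the ratio $(1+\gamma)/\kappa(\alpha)$.

### 5.4 Breakdown of the ordinary DRR policy

Let $\eta=0$. The *ordinary DRR policy* is (4) without the division by $\kappa$, as in [10]. Let $\alpha^*\approx0.4246$ be the solution of $\kappa(\alpha^*)=1/e$.

**Theorem 6.** *(a) If $0<\alpha<\alpha^*$, the ratio of the ordinary DRR policy under $(\alpha,0)$-corruption, taken over all horizons, equals*
$$C(\alpha)=\sup_{h\ge\ln(1/\alpha)}\frac{1-(1+h)e^{-h}}{\kappa(\alpha)-he^{-h}}.$$
*This constant is finite and strictly larger than $1/\kappa(\alpha)$.*

*(b) If $\alpha\ge\alpha^*$, its ratio for horizon $T$ is at least*
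$$\max\big\{1+(e-2)(T-1),\ (e\kappa(\alpha))^{-(T-1)}\big\},$$
*even on MS-MFIP instances whose data are not corrupted.*

Above $\alpha^*$, the DRR *value* remains within a constant factor of the optimum, while the DRR *policy* can be exponentially bad. The single multiplier in (4) removes this failure.

## 6 Conclusion

We found the exact worst-case gaps between DRR, risk-neutral, and DRO multistage programs with concave costs and log-concave data. The protection against inflated data observed in [10] extends to every horizon and is minimax optimal, provided that the ambiguity set is a trimming set and the cost-to-go function is rescaled. Against arbitrary tampering, a loss linear in the horizon is unavoidable.

Our results concern solution quality and do not bound running time. They do not cover random feasible sets or maximization models such as facility location interdiction. For Wasserstein balls, we proved only the lower bound in Remark 2.

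## Appendix A: Formulations of the Extremal Networks

In MS-MFIP [10], the interdictor observes the current capacities, permanently removes arcs within the current budget, and pays the remaining maximum flow. Budgets and removal costs may depend on the stage. Unused budget is lost.

### A.1 The stopping network

The source and sink are joined by parallel arcs $e_1,\dots,e_T,e_*$. One arc may be removed per stage. Fix $s_1,\dots,s_T>0$ and independent copies $\xi_2,\dots,\xi_T$ of $\xi$. All capacities are zero, with the following exceptions:

- $e_1$ has capacity $s_1$ at stage $1$;
- $e_t$ has capacity $s_t\xi_t$ at stage $t$, for $t\ge2$;
- $e_*$ has capacity $1$ at stage $T$.

The interdictor is *on schedule* at stage $t$ if exactly $e_1,\dots,e_{t-1}$ have been removed. Removing $e_t$ then costs nothing and keeps the schedule if $t<T$, and it costs $1$ if $t=T$. Every other action costs at least the capacity of $e_t$. Removing $e_*$ costs exactly that amount and leaves no future cost, because each later arc can be removed in its own stage. Hence the on-schedule cost-to-go $v_t^\rho$ satisfies
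$$v^\rho_{T+1}=1,\qquad v^\rho_t=\rho[\min\{s_t\xi_t,v^\rho_{t+1}\}]=s_tm_\rho(v^\rho_{t+1}/s_t),\qquad V^\rho=\min\{s_1,v_2^\rho\}.\tag{6}$$

### A.2 The two-branch network

Two *gates* of infinite capacity lead from the source to nodes $1$ and $2$. Node $i$ is joined to the sink by parallel arcs $e^i_2,\dots,e^i_T,e^i_*$. Arc $e_t^i$ has capacity $\xi_t^i$ at stage $t$, and $e_*^i$ has a fixed capacity $b>0$ at stage $T$. These arcs have capacity zero in all other stages.

Every budget is $1$. At stage $1$, gates cost $1$ to remove and other arcs cost $2$. Later, these costs are exchanged. The interdictor can thus close one branch at the start and then faces a stopping network on the other.

## Appendix B: Proofs

We repeatedly use
$$\frac1h+\frac12\le\frac1{1-e^{-h}}\le\frac1h+\frac12+\min\Big\{\frac12,\frac h{12}\Big\},\qquad h>0.\tag{7}$$
This follows from $1/x\le\coth x\le1/x+\min\{1,x/3\}$ at $x=h/2$.

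### B.1 Proof of Lemma 1

Let $A_K(v)=\{\omega\in\Omega:Z_K>v\}$ and $S(v)=\Pr(Z>v)$. Since $Z$ is concave,
$$\theta A_1(v)+(1-\theta)A_1(v')\subseteq A_1(\theta v+(1-\theta)v').$$
Hence $S$ is log-concave.

For $h>0$, let $w(h)=\sup\{v:S(v)>e^{-h}\}$. This function is finite, nonnegative, and nondecreasing. By right-continuity of $S$, we have $v<w(h)$ if and only if $S(v)>e^{-h}$. Log-concavity of $S$ makes the set of such pairs $(h,v)$ convex, so $w$ is concave. The integral representation follows with $c=w(0+)$ and $\mu((h,\infty])$ equal to the right derivative of $w$ at $h$. Furthermore,
$$\Pr(w(\xi/K)>v)=\Pr(e^{-\xi}<S(v)^K)=S(v)^K.$$
Taking $K=1$ identifies the distribution of $Z$.

For $\omega,\omega'\in\Omega$ and $\theta\in(0,1)$, concavity and nonnegativity give $g_a(\theta\omega+(1-\theta)\omega')\ge\theta g_a(\omega)$. If $K>1$, this implies
$$\tfrac1KA_K(v)+(1-\tfrac1K)\Omega\subseteq A_1(v).$$
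Since $\Omega$ has probability one, $\Pr(Z_K>v)\le S(v)^K$. If $K<1$, the same inequality for $g_a$ implies $KA_1(v)+(1-K)\Omega\subseteq A_K(v)$. Hence $\Pr(Z_K>v)\ge S(v)^K$. ∎

### B.2 Proof of Lemma 2

We have $m_\rho(Kh)\ge1-e^{-Kh}$ and $m_\sigma(h)\le h$. Letting $h\to0$ gives $\Phi(K)\ge K$. Finiteness follows from $m_\rho(Kh)\le\min\{Kh,m_\rho(\infty)\}$ and $m_\sigma(h)\ge\min\{h,1\}m_\sigma(1)$. By monotone convergence, $m_\rho(\infty)=\sup_hm_\rho(h)$. Therefore $m_\rho(Kr)\le\Phi(K)m_\sigma(r)$ holds also for $r=\infty$.

The functional $\sigma$ is an infimum of expectations, so Lemma 1 and Tonelli's theorem give
$$\sigma[Z]\ge c+\int m_\sigma(r)\,\mu(dr).\tag{8}$$
Next,
$$\min_a\{g_a(\omega)+Ku_a\}=KZ_K\preceq Kc+\int\min\{\xi,Kr\}\,\mu(dr).$$
Since $\rho$ is a supremum of expectations,
$$\rho[KZ_K]\le Kc+\int m_\rho(Kr)\,\mu(dr)\le\Phi(K)\Big(c+\int m_\sigma(r)\,\mu(dr)\Big).$$
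Now apply (8). ∎

### B.3 Proof of Theorem 1

Suppose $\mathcal Q^\rho_{t+1}\le K\mathcal Q^\sigma_{t+1}$ at every state. Lemma 2, with $g_a=\psi_t(x,a,\cdot)$ and $u_a=\mathcal Q^\sigma_{t+1}(a)$, gives $\mathcal Q_t^\rho\le\Phi(K)\mathcal Q_t^\sigma$. Starting with $K=1$, we apply this to stages $T,\dots,2$. The first stage is deterministic and has nonnegative costs, so it preserves the resulting factor. Thus $R_T$ is at most the $(T-1)$-fold iterate of $\Phi$ at $1$.

For the converse, take any $h_2,\dots,h_T>0$. In the stopping network, set $s_t=v^\sigma_{t+1}/h_t$ successively for $t=T,\dots,2$, and set $s_1=1$. By (6), the ratios $K_t=v_t^\rho/v_t^\sigma$ satisfy
$$K_{T+1}=1,\qquad K_t=\frac{m_\rho(K_{t+1}h_t)}{m_\sigma(h_t)},\qquad \frac{V^\rho}{V^\sigma}=K_2.$$
The function $m_\rho$ is continuous and nondecreasing. Hence the supremum of $K_t$ over $h_t,\dots,h_T$ equals $\Phi$ applied to the supremum of $K_{t+1}$. ∎

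### B.4 Proof of Theorem 2

(a) Write $\kappa=\kappa(\alpha)$. For the trimming set,
$$m^-(h)=\int_0^h\bar S(u)\,du,\qquad \bar S(u)=\frac{(e^{-u}-\alpha)_+}{1-\alpha},\qquad m^-(\infty)=\kappa.\tag{9}$$
The function $\ln\bar S(u)+u/\kappa$ is concave and vanishes at zero. Hence $\{u\ge0:\bar S(u)\ge e^{-u/\kappa}\}$ is an interval containing zero. It follows that
$$h\mapsto m^-(h)-\kappa(1-e^{-h/\kappa})$$
first increases and then decreases. It vanishes at $0$ and at $\infty$, so it is nonnegative. This proves $\Phi(1/\kappa)\le1/\kappa$.

Letting $h\to\infty$ in (2) gives $\Phi(1)\ge1/\kappa$. As $\Phi$ is nondecreasing, $\Phi(1)=\Phi(1/\kappa)=1/\kappa$. Theorem 1 completes the proof.

(b) Here $m^+(y)=y$ for $y\le\lambda$, and $m^+(y)=\lambda+1-e^{\lambda-y}$ for $y\ge\lambda$. Put $h_0=\lambda/K$. Taking $h=h_0$ in (2) and using (7) gives $\Phi(K)\ge K+\lambda/2$.

For $h\le h_0$, inequality (7) gives
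$$m^+(Kh)=Kh\le K(1+h)(1-e^{-h})\le(K+\lambda)(1-e^{-h}).$$
In particular, $\lambda\le(K+\lambda)(1-e^{-h_0})$. For $h=h_0+y$ with $y>0$, we use $1-e^{-Ky}\le K(1-e^{-y})$ to obtain
$$m^+(Kh)\le e^{-y}\lambda+(1-e^{-y})(K+\lambda)\le(K+\lambda)(1-e^{-h}).$$
Thus $\Phi(K)\le K+\lambda$, and Theorem 1 applies. ∎

### B.5 Proof of Theorem 3

The map $\Phi$ is nondecreasing and left-continuous, being a supremum of continuous nondecreasing functions. Its iterates from $1$ are therefore bounded if and only if $\Phi(K)\le K$ for some $K\ge1$.

Fix $z\in\operatorname{dom}\phi$. Let $L$ equal $z$ on $\{\xi\le h\}$ and be constant elsewhere, with mean one. As $h\to0$, this constant tends to $1$ and $\mathbb E\phi(L)\to0$. So $L$ is feasible for small $h$, and
$$\mathbb E[L\min\{\xi,h\}]=h-zh^2/2+O(h^3).\tag{10}$$

(a) If $\operatorname{dom}\phi$ is bounded above, the ambiguity set lies in a trimming set, and Theorem 2(a) applies. Otherwise, given $K$, choose $z>K$ in (10). Since $(1-e^{-Kh})/K=h-Kh^2/2+O(h^3)$, we get $\Phi(K)>K$.

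(b) Write
$$\Phi(K)=\sup_{y>0}\frac{m^+(y)}{1-e^{-y/K}}.\tag{11}$$
If $\inf\operatorname{dom}\phi=0$, choose $z<1/K$ in (10). Since $K(1-e^{-y/K})=y-y^2/(2K)+O(y^3)$, we get $\Phi(K)>K$.

Suppose instead that $z=\inf\operatorname{dom}\phi>0$. Then
$$m^+(y)\le y-z\,\mathbb E(y-\xi)_+\le y-ze^{-y}y^2/2.$$
Set $y_0=2m^+(\infty)$ and $K=e^{y_0}/z$, so that $K\ge\max\{1,y_0\}$. For $y\le y_0$, we have $m^+(y)\le y-y^2/(2K)\le K(1-e^{-y/K})$. For $y\ge y_0$, we have $K(1-e^{-y/K})\ge y_0-y_0^2/(2K)\ge m^+(\infty)$. Hence $\Phi(K)\le K$.

It remains to prove the limit. If $y$ belongs to the set in (3), then $L=e^y\mathbf 1\{\xi>y\}$ is feasible and $m^+(y)=y$. Thus $\lambda<\infty$ and, by continuity, $m^+(\lambda)=\lambda$. Conversely, suppose $m^+(y)=y$ and $0<y'<y$. There are feasible $L_n$ with $\mathbb E[L_n;\xi\le y']\to0$. Condition them on $\mathbf 1\{\xi\le y'\}$. Jensen's inequality and lower semicontinuity show that $y'$ belongs to the set in (3). Therefore $m^+(y)<y$ for all $y>\lambda$.

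By (7) and (11), or by Lemma 2 when $\lambda=0$, we have $\Phi(K)\ge K+\lambda/2$. Fix $y_1>\lambda$. For $y\le y_1$, the quotient in (11) is at most $K+y_1/2+y_1^2/(12K)$. For $y>y_1$, it is at most $Km^+(y_1)/y_1+m^+(\infty)$, because $m^+(y)/y$ is nonincreasing. The latter bound is below $K$ for large $K$.

Thus $\Phi(K)-K\to\lambda/2$. If $R_T^{RA}$ is unbounded, its increments tend to $\lambda/2$. If it is bounded, then $\lambda=0$. The limit follows in both cases. ∎

### B.6 Proof of Proposition 1

For $\chi^2$ and Kullback–Leibler balls, $m^+(\infty)$ is finite by the Cauchy–Schwarz and entropy inequalities, respectively. Evaluating (3) gives $\lambda=\ln(1+\epsilon)$ and $\lambda=\epsilon$, so Theorem 3(b) applies. For total variation, mass $\epsilon$ can be moved arbitrarily far, so $\mathbb E^+[\xi]=\infty$. This proves the last column.

For the DRR column, put $Y_h=(1-\xi/h)_+$ and $D(h)=\mathbb E^+[Y_h]=1-m^-(h)/h$. The function $D$ is nondecreasing, and
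$$\frac{\Phi(K)}K=\sup_{h>0}\frac{B(Kh)}{1-D(h)},\qquad 1-\frac y2\le B(y):=\frac{1-e^{-y}}y\le\frac1{1+y/2}.\tag{12}$$
In each case below, $D(h)<1$ for small $h$. Hence $m^-(1)>0$, and Theorem 3(a) gives $R_T^{RR}\to\infty$. For any fixed $h_0>0$, the terms in (12) with $h\ge h_0$ are at most $1/(Km^-(h_0))$. They can be ignored for large $K$.

*The $\chi^2$ ball.* Cauchy–Schwarz gives $D(h)\le\mathbb EY_h+\sqrt{\epsilon\operatorname{Var}Y_h}$. Here $\mathbb EY_h\sim h/2$ and $\operatorname{Var}Y_h\sim h/3$. The choice $L=1+\sqrt{\epsilon/\operatorname{Var}Y_h}\,(Y_h-\mathbb EY_h)$ is nonnegative for small $h$ and attains equality. Thus $D(h)\sim k\sqrt h$, where $k=\sqrt{\epsilon/3}$.

For any $k'>k$ and large $K$, (12) is therefore at most
$$\sup_h\frac{1+k'\sqrt h}{1+Kh/2}\le1+\frac{k'^2}{2K}.$$
Taking $h=k^2/K^2$ gives the lower bound $1+(1+o(1))k^2/(2K)$. Hence $\Phi(K)-K\to\epsilon/6$.

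*The Kullback–Leibler ball.* Let a distribution in the ball give probability $p$ to $\{\xi\le h\}$. Jensen's inequality gives $p\ln(1/h)\le\epsilon+H(p)$, where $H\le\ln2$ is the binary entropy. So $p\to0$ uniformly as $h\to0$, and then $D(h)\le(\epsilon+o(1))/\ln(1/h)$.

Conversely, let $h'=h/\ln(1/h)$. Mix the reference distribution with its conditional distribution on $\{\xi\le h'\}$, giving the latter weight $p=-\epsilon/\ln(1-e^{-h'})$. For small $h$, this mixture is feasible by convexity, and it yields $D(h)\ge p(1-h'/h)$. Therefore $D(h)\sim\epsilon/\ln(1/h)$.

Choose $h_0$ with $D(h_0)\le1/2$. The terms in (12) with $2/K\le h\le h_0$ are at most $1$. Those with $h\le2/K$ are at most $1/(1-D(2/K))$. For a lower bound, take $h=1/(K\ln^2K)$. Together these estimates give $\ln\Phi(K)-\ln K\sim\epsilon/\ln K$. Thus the increments of $(\ln R_T^{RR})^2$ tend to $2\epsilon$.

*The total variation ball.* We have $\epsilon\le D(h)\le\epsilon+h$, where the lower bound comes from moving mass $\epsilon$ arbitrarily close to zero. Since $h_0$ is arbitrary, $\Phi(K)/K\to1/(1-\epsilon)$. ∎

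### B.7 Proof of Theorem 4

Fix a stage $t\ge2$ and a state $x$. Put $g_a=\psi_t(x,a,\cdot)$ and $u_a=\tilde{\mathcal Q}_{t+1}(a)$, and let
$$Z=\min_a\{g_a(\omega_t)+u_a\},\qquad\tilde Z=\min_a\{\tilde\psi_t(x,a)+u_a\}.$$
Denote their distribution functions by $F$ and $\tilde F$. Inflation cannot lower the minimum, and it leaves the minimum unchanged on an independent event of probability at least $1-\alpha$. Tampering changes any probability by at most $\eta$. Hence
$$(1-\alpha)F-\eta\le\tilde F\le F+\eta.\tag{13}$$
For $\eta<u<1-\alpha-\eta$, it follows that
$$q_Z(u-\eta)\le q_{\tilde Z}(u)\le q_Z\Big(\frac{u+\eta}{1-\alpha}\Big).$$
Averaging over $u$, with the convention $\mathbb E_0^+=\mathbb E$, gives
$$\mathbb E^-_{\alpha+2\eta}[Z]\le\tilde{\mathcal Q}_t(x)\le\mathbb E^+_{2\eta/(1-\alpha)}[Z].\tag{14}$$

By the upper bound and backward induction, $\tilde V$ is at most the DRO value of the true program with trimming level $2\eta/(1-\alpha)$. That value is $V$ when $\eta=0$. Otherwise, Theorem 2(b) bounds it. This proves the second inequality in (5).

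Let $K=1/\kappa(\alpha+2\eta)$, and let $J_t(x)$ be the true expected cost of policy (4) from stage $t$ onward. Suppose $J_{t+1}\le K\tilde{\mathcal Q}_{t+1}$, which holds for $t=T$. By Sect. B.4, $\Phi(K)=K$ for the pair $(\mathbb E,\mathbb E^-_{\alpha+2\eta})$. The definition of the policy, Lemma 2, and (14) give
$$J_t(x)\le\mathbb E\big[\min_a\{g_a(\omega_t)+Ku_a\}\big]\le K\,\mathbb E^-_{\alpha+2\eta}[Z]\le K\tilde{\mathcal Q}_t(x).$$
At the first stage, $J\le\min_a\{\psi_1(x_0,a,\omega_1)+K\tilde{\mathcal Q}_2(a)\}\le K\tilde V$. ∎

### B.8 Proof of Theorem 5

(a) Take $n$ parallel arcs whose capacities vanish except at stage $2$. Up to $n-1$ arcs may be removed at stage $1$, and none later. Let $\ell=\ln(1/\alpha)$. In instance $j$, the capacities are independent. Arc $j$ has the distribution of $\xi$ conditioned on $\xi\le\ell$, which is log-concave with mean $\kappa(\alpha)$. Every other arc has the distribution of $\xi$. Thus $V=\kappa(\alpha)$.

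On an independent event of probability $\alpha$, the network user raises the capacity of arc $j$ to an independent copy of $\ell+\xi$. The reported capacities are then independent copies of $\xi$ in all $n$ instances. A decision rule therefore has the same first-stage distribution in all of them.

For some $j$, the rule leaves exactly arc $j$ with probability at most $1/n$. In instance $j$, every other first-stage action has expected cost at least $1$. The ratio is at least $(1-1/n)/\kappa(\alpha)$. Let $n\to\infty$.

(b) Inflation at level $\eta$ is a case of tampering, so (a) gives the first bound. For the second, use the two-branch network with $b=\ln\frac1{1-\eta}\ge\eta$. In instance $j\in\{1,2\}$, all $\xi_t^i$ are independent. Those in branch $j$ are distributed as $\xi$, and those in the other branch as $b+\xi$.

With probability $\eta$, independently of the capacities, the network user replaces the latter capacity by a copy of $\xi$ conditioned on $\xi\le b$. The reported distributions in the two instances then coincide.

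In instance $j$, closing the other branch and continuing optimally costs $v_2$, where $v_{T+1}=b$ and $v_t=1-e^{-v_{t+1}}$, as in (6). By (7),
$$1/v_2\ge1/b+(T-1)/2.$$
Leaving the other branch open costs at least $b$ on every scenario path. Indeed, each of its $T$ parallel arcs has capacity at least $b$ in its active stage, and only $T-1$ can be removed. Hence $V=v_2$.

In one of the two instances, the rule leaves the expensive branch open with probability at least $1/2$. Its ratio is therefore at least
$$\frac12+\frac b{2v_2}\ge1+\frac{b(T-1)}4.\qquad∎$$

### B.9 Proof of Corollary 1

The proof of Theorem 4 uses the corruption model only through (13), once for each stage and state. Fix a stage $t$ and a state. Condition on all records of later stages. This fixes $\tilde{\mathcal Q}_{t+1}$ without affecting the distribution of the genuine stage-$t$ records.

Let $\hat F$ be the empirical distribution function of $Z$ over all $N$ genuine records. Let $\hat F_0$ be that over the $N_0\ge(1-\alpha)N$ indices that are not inflated. Then
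$$(N_0/N)\hat F_0-\eta_0\le\tilde F\le\hat F+\eta_0.$$

Massart's inequality [13] states that an empirical distribution function based on $n$ independent samples deviates from $F$ by more than $z$ in the supremum norm with probability at most $2e^{-2nz^2}$. Put $\Delta=\eta-\eta_0$. Except with probability $4e^{-2N\Delta^2}$, we have $\hat F\le F+\Delta$ and $\hat F_0\ge F-\Delta\sqrt{N/N_0}$. These inequalities imply (13). A union bound over at most $2^dT$ stage-state pairs finishes the proof. ∎

### B.10 Proof of Theorem 6

Write $\kappa=\kappa(\alpha)$ and $\ell=\ln(1/\alpha)$. Let
$$G(h)=\mathbb E[\xi;\xi<h]=1-(1+h)e^{-h}.$$
By (9), $m^-(h)=\kappa$ for $h\ge\ell$.

*Upper bound.* Let $\alpha<\alpha^*$ and $C=C(\alpha)$. Since $he^{-h}\le1/e<\kappa$, the constant $C$ is finite. The quotient defining it exceeds $1/\kappa$ whenever $h>\kappa(1+h)$, so $C>1/\kappa$. We claim that
$$G(r)+Cre^{-r}\le Cm^-(r),\qquad r\in(0,\infty],\tag{15}$$
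where $re^{-r}=0$ at $r=\infty$. For $r\ge\ell$, this follows from the definition of $C$. For $r\le\ell$, formula (9) turns (15) into
$$\frac\alpha{1-\alpha}\cdot\frac{\int_0^r(1-e^{-u})\,du}{\int_0^rue^{-u}\,du}\le1-\frac1C.$$
The ratio of the integrands, $(e^u-1)/u$, is increasing. So the left-hand side increases with $r$, and the case $r=\ell$ proves the claim.

Use the notation of Sect. B.7 and Lemma 1. Let $\hat a$ be the minimizer of $g_a+u_a$ selected by the policy. For $K<1$, we have $Z_K\le Z+(1/K-1)g_{\hat a}$. Lemma 1 then gives
$$(1/K-1)\,\mathbb Eg_{\hat a}\ge\mathbb E[w(\xi/K)-w(\xi)]\ge(1/K-1)\int G(Kr)\,\mu(dr).$$
Dividing by $1/K-1$ and letting $K\uparrow1$ yields $\mathbb Eg_{\hat a}\ge\int G\,d\mu$.

Suppose that the cost of the policy satisfies $J_{t+1}\le C\tilde{\mathcal Q}_{t+1}$. Since $\mathbb EZ=c+\int(1-e^{-r})\,\mu(dr)$, we obtain
$$\begin{aligned}J_t(x)&\le\mathbb E[g_{\hat a}+Cu_{\hat a}]=C\,\mathbb EZ-(C-1)\,\mathbb Eg_{\hat a}\\&\le Cc+\int\big(G(r)+Cre^{-r}\big)\,\mu(dr)\le C\,\mathbb E^-_\alpha[Z]\le C\tilde{\mathcal Q}_t(x).\end{aligned}$$
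The last two steps use (15), (8), and (14). Induction and Theorem 4 give $J\le C\tilde V\le CV$.

*Lower bounds.* Fix $h\ge\ell$. Take the uncorrupted stopping network with DRR values $v_t$ and scales $s_t=v_{t+1}/h$ for $t\ge2$. Then $v_t=\kappa s_t$. Almost surely, the policy stays on schedule at stage $t$ exactly when $\xi_t>h$, and otherwise it pays at least $s_t\xi_t$. Its true on-schedule cost $j_t$ thus satisfies $j_{T+1}=1$ and $j_t\ge s_tG(h)+e^{-h}j_{t+1}$. For $K_t=j_t/v_t$, this reads
$$K_{T+1}=1,\qquad K_t\ge\frac{G(h)+he^{-h}K_{t+1}}\kappa.\tag{16}$$

Choose $s_1$ slightly larger than $v_2$. The policy then removes $e_1$ and has $J=j_2$, while $V\le s_1$. Letting $s_1\downarrow v_2$ shows that its ratio is at least $K_2$.

If $\alpha<\alpha^*$, the increasing affine map in (16) is a contraction with fixed point $G(h)/(\kappa-he^{-h})$. Letting $T\to\infty$ and taking the supremum over $h$ proves (a).

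Finally, $\kappa(1/e)=(e-2)/(e-1)>1/e$, so $\alpha^*>1/e$. If $\alpha\ge\alpha^*$, we may therefore take $h=1$. Then (16) gives
$$K_t\ge\frac{K_{t+1}+e-2}{e\kappa}.$$
Since $e\kappa\le1$, both bounds in (b) follow. ∎
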